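# Impact of time-varying reaction delays on the classical car-following model with delayed acceleration feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Delayed Acceleration Feedback (DAF), each stimulus that a driver receives is echoed after every further reaction delay. We ask what happens when this delay is not constant. We study the linearized Classical Car-Following Model with DAF (CCFM-DAF), with gain $\beta$ and feedback strength $0\le\gamma<1$. Each vehicle's delay may vary arbitrarily in $[0,\tau]$. We first find the exact condition for local stability. As $\gamma\to1$, the margin for $\beta\tau$ is about $3.04(1-\gamma)^2$, against $2(1-\gamma)$ for a constant delay. Our main result is that the threshold for string stability does not move at all, even in the peak norm. For identical vehicles starting in uniform flow, the peak speed deviations are bounded by a fixed multiple of the leader's, for all platoon lengths and all delay functions, if and only if $\beta\tau<(1-\gamma)^2/2$. In part of this range a single vehicle can amplify peaks, so no maximum principle is available. The bound extends to accelerations and relative velocities in every $L^p$ norm, and to heterogeneous platoons with a uniform margin and comparable time gaps. Finally, if the gain varies in $[0,\beta]$ instead of the delay, we show that the same single-vehicle amplification compounds exactly along the platoon.

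## I. INTRODUCTION

Reaction delays change with a driver's attention and, in an automated vehicle, with sampling and lost measurements. Such changes matter especially when a vehicle feeds back its own delayed acceleration. One stimulus then passes through the delay many times, and the timing errors of the successive passes add up.

Kamath *et al.* [1] added DAF of strength $\gamma$ to the classical model of Gazis *et al.* [2]. For constant parameters, they obtained the local stability condition $\beta\tau<\sqrt{1-\gamma^2}\cos^{-1}\gamma$. For identical vehicles, their frequency-domain condition for string stability is $\beta\tau\le(1-\gamma)^2/2$. Their robustness analysis treats the uncertain parameter as fixed in time. In this paper, we determine which of the two conditions survives time variation.

### A. Related work on time-varying delays and string stability

For $\gamma=0$ and a constant delay, the thresholds $\pi/2$, $1/2$ and $1/e$ for stability, string stability and non-oscillation go back to [3], [4]. A varying delay lowers the first to the Myshkis–Yorke constant $3/2$ [5]. Krisztin [6] extended this to several delays, and Malygina and Chudinov [7] gave exact criteria for several delays by means of a test equation.

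Tests for neutral equations are surveyed in [8]. Berezansky and Braverman [9] expand a neutral equation into one with infinitely many delays. In our setting, their test reads $\beta\tau<(1-\gamma)^2$, and it improves by a factor $1+1/e$ under a lower bound on the delay. Tang and Zou [10] obtain the sufficient bound $3/2-2\gamma$, for $\gamma<1/4$, with constant delays and a varying gain. Our local analysis combines the expansion of [9] with the comparison method of [6], [7].

String stability under varying delays is mostly studied through energy estimates [11]. The peak norm has received less attention [12], and the usual route to it requires that no vehicle amplify peaks [13]. For identical vehicles with a constant delay, Fourier methods of the kind introduced by Thomée [14] avoid this requirement. They do not apply when the delays vary, and we know of no earlier peak bound that reaches the constant-delay threshold in that case.

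Our proof treats the vehicle index as the time variable of a parabolic equation with rough coefficients. It borrows the energy decay argument of Nash [15], the higher integrability of Meyers [16] and the exponential weights of Davies [17]. We bound the timing error by a derivative, as Kao and Lincoln do [18].

### B. Our contributions

The following results concern the linearized model with $0\le\gamma<1$.

1. We give the necessary and sufficient condition for local stability under arbitrarily varying delays, and the exact worst-case peak gain $G$ of one vehicle.
2. We show that $G=1$ exactly when the characteristic equation has a real root.
3. We prove string stability in the peak norm, uniformly over all delay functions, whenever $\beta_i\tau_i/(1-\gamma_i)^2$ stays uniformly below $1/2$ and the time gaps are comparable. For identical vehicles, the strict inequality is also necessary. This is the main result.
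4. We show that if the gains vary in $[0,\beta_i]$ instead, the worst-case peak gain of $n$ vehicles is exactly $G_1\cdots G_n$.

Section II fixes the models. Sections III to VI establish the four results in order, and Section VII concludes.

## II. MODELS

In this section, we set up the two time-varying models and rewrite the first without its neutral term.

### A. The setting

Vehicle $0$ leads vehicles $1,2,\dots$ on a single lane, and $x_i$ is the position of vehicle $i$. The CCFM-DAF [1, Equation (3)], with vehicle-dependent parameters, is
$$\ddot x_i(t)=\alpha_i\frac{\dot x_i(t)^m\,(\dot x_{i-1}-\dot x_i)(t-\tau_i)}{\big((x_{i-1}-x_i)(t-\tau_i)\big)^l}+\gamma_i\ddot x_i(t-\tau_i).\tag{1}$$
Fix a uniform flow of speed $V>0$, and let $\beta_i>0$ be the equilibrium coefficient of the relative velocity in (1). We write
$$u_i=\dot x_i-V,\qquad a_i=\dot u_i,\qquad v_i=u_{i-1}-u_i .$$
Throughout, $0\le\gamma_i<1$ and $\tau_i>0$. We define the *time gap* and the *normalized delay* by
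$$T_i=\frac{1-\gamma_i}{\beta_i},\qquad \theta_i=\frac{\beta_i\tau_i}{(1-\gamma_i)^2}.$$
Unless stated otherwise, the platoon starts in uniform flow: $u_i=a_i=0$ for $t\le0$. The input $a_0$ is Borel and locally bounded. The norm of $L^p(\mathbb R)$ is $\|\cdot\|_p$.

### B. The CCFM-DAF with time-varying parameters

With *varying delays*, the linearized model is
$$a_i(t)=\gamma_ia_i(t-r_i(t))+\beta_iv_i(t-r_i(t)),\qquad 0\le r_i(t)\le\tau_i.\tag{2}$$
With *varying gains*, it is
$$a_i(t)=\gamma_ia_i(t-\tau_i)+b_i(t)v_i(t-\tau_i),\qquad 0\le b_i(t)\le\beta_i.\tag{3}$$
The functions $r_i$ and $b_i$ are only assumed to be Borel. The equations hold at every $t$, with $a_i$ locally bounded and $u_i$ its integral.

We drop the index when discussing one vehicle. Let $g(t)=t-r(t)$, let $g^k$ be its $k$th iterate, and put
$$\nu_k=(1-\gamma)\gamma^{k-1},\qquad (M\zeta)(t)=\sum_{k\ge1}\nu_k\,\zeta(g^k(t)).$$
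The weights $\nu_k$ sum to one. Substituting (2) into itself repeatedly shows that it is equivalent to
$$T_ia_i=M_iv_i,\qquad\text{that is,}\qquad T_i\dot u_i=M_iu_{i-1}-M_iu_i.\tag{4}$$
This linear Volterra equation has a unique solution.

## III. LOCAL STABILITY

In this section, we study one follower. Its worst case is described by the overshoot of a single function.

### A. The test equation

Define $y$ by
$$y=1\ \text{ on }(-\infty,0],\qquad T\dot y(t)=-\sum_{k\ge1}\nu_k\,y(t-k\tau)\quad(t\ge0).\tag{5}$$
Let $t_*\in(\tau,\infty]$ be the first positive zero of $\dot y$. If $t_*$ is finite, then $y(t_*)<0$, because a weighted average of larger values vanishes. If $t_*=\infty$, then $y$ decreases, and (5) forces its limit to be $0$. In both cases $\dot y(t)\to0$ as $t\uparrow t_*$. We define
$$\mu=-y(t_*)\ge0,\qquad G=\frac{1+\mu}{1-\mu},$$
with $G=\infty$ if $\mu\ge1$. Both numbers depend only on $\beta\tau$ and $\gamma$.

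*Lemma 1:* Let $\zeta$ be Lipschitz on $(-\infty,t_1]$ and zero for $t\le0$. Suppose that, almost everywhere,
$$T\dot\zeta(t)=c(t)\Big[f(t)-\sum_k\nu_k\,\zeta(g_k(t))\Big],$$
where $0\le c\le1$, $|f|\le F$ and $t-k\tau\le g_k(t)\le t$. Then $W=\sup|\zeta|$ satisfies $W\le F+\mu(W+F)$. In particular, $W\le GF$ if $\mu<1$.

*Proof:* Assume $W>0$ and put $h=(\zeta+F)/(W+F)$. Then $h\le1$, $h$ is a non-negative constant for $t\le0$, and $T\dot h\ge-c\sum_k\nu_kh(g_k)$. By symmetry, it suffices to show that $h\ge-\mu$.

For $\eta>0$, let $Y=(1+\eta)y-\eta$, so that
$$-\sum_k\nu_kY(s-k\tau)=T\dot Y(s)+\eta\qquad(s\ge0).$$
Choose $L<t_*$ with $Y(L)<0$ and $T\dot Y(L)+\eta/2>0$.

Suppose that $h$ first reaches $Y(L)$ at time $t_2$. For $t\le t_2$, define $S(t)\in[0,L]$ by $h(t)=Y(S(t))$. The function $S$ is Lipschitz. Let $t_0\in[0,t_2]$ be maximal such that $S(t)-t$ is non-increasing on $(-\infty,t_0]$. Then $h\le Y(S(t_0)-k\tau)$ on $[t_0-k\tau,t_0]$ for every $k$. Since $h$ is Lipschitz, for almost every $t\le t_2$ near $t_0$ we get
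$$T\dot h(t)\ge c(t)\big[T\dot Y(S(t))+\eta/2\big]>T\dot Y(S(t)).$$
As $\dot Y<0$, this gives $\dot S<1$ near $t_0$, and so $t_0=t_2$. But then the first inequality gives $\dot h\ge0$ just before $t_2$, which contradicts the choice of $t_2$.

Hence $h>Y(L)\ge-(1+\eta)\mu-\eta$. Let $\eta\to0$. $\square$

### B. The necessary and sufficient condition

We call a follower obeying (2) *locally stable* if, for $u_0\equiv0$, solutions with bounded initial data $u_1,a_1$ on $[-\tau,0]$ decay exponentially, with constants independent of $r$.

*Theorem 1:* A follower obeying (2) is locally stable if and only if $\mu<1$. Starting from uniform flow, the supremum of $\|u_1\|_\infty/\|u_0\|_\infty$ over all inputs and delay functions equals $G$.

*Proof:* Lemma 1, applied to (4), bounds the ratio by $G$. If $\mu=0$, a change of the leader's speed with $r\equiv0$ gives the ratio $1$.

Let $\mu>0$, and take $r(t)=\min\{t\bmod t_*,\ \tau\}$. On $[jt_*,(j+1)t_*)$ we have $g^k(t)=\max\{t-k\tau,jt_*\}$. Hence, if $u_0$ equals a constant $U$ on $[jt_*,(j+1)t_*-\tau]$, then
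$$u_1(jt_*+s)=U+\big(u_1(jt_*)-U\big)y(s),\qquad 0\le s\le t_*.$$
With $U=(-1)^j$ for $j\ge1$, the amplitudes at the times $jt_*$ follow the recursion $Z\mapsto1+\mu(Z+1)$, and tend to $G$. With $U=0$, we get $u_1(jt_*)=(-\mu)^ju_1(0)$, which rules out local stability when $\mu\ge1$.

Finally, let $\mu<1$ and $u_0\equiv0$, with initial data bounded by $1$. By Gronwall's inequality, $u_1$ and $a_1$ are uniformly bounded on $[-\tau,\tau]$. Put $\zeta(t)=\min\{1,t_+/\tau\}\,u_1(t)$ and $f=T\dot\zeta+M\zeta$.

For $t\ge\tau$, iterate (2) up to the first $k$ with $g^k(t)<\tau$. This gives $|f(t)|\le C\gamma^{k-1}$, where $k\ge t/\tau-1$. If there is no such $k$, then $f(t)=0$. Thus $f$ decays exponentially. The function $\zeta_\lambda=e^{\lambda t}\zeta$ satisfies
$$T\dot\zeta_\lambda+M\zeta_\lambda=e^{\lambda t}f+\lambda T\zeta_\lambda+\big(M\zeta_\lambda-e^{\lambda t}M\zeta\big).$$
The last two terms are together bounded by $\big(\lambda T+\sum_k\nu_k(e^{\lambda k\tau}-1)\big)\sup_{s\le t}|\zeta_\lambda(s)|$. For small $\lambda>0$ this coefficient is below $1/(2G)$, and Lemma 1 bounds $\zeta_\lambda$ uniformly. $\square$

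### C. Discussion

Local stability for a delay bound $\tau$ implies it for every smaller bound. So there is a margin $B(\gamma)$, with stability for $\beta\tau<B(\gamma)$ and not for $\beta\tau>B(\gamma)$.

(1) If $\beta\tau\ge1$, two steps of (5) give $t_*=\tau+1/\beta$ and $1+\mu=(\beta\tau+\tfrac12)/(1-\gamma)$. Hence
$$B(\gamma)=\tfrac32-2\gamma\qquad(0\le\gamma<\tfrac14).$$

(2) Let $\gamma\to1$ with $\theta>1/4$ fixed, and choose the time unit so that $\tau=1-\gamma$. Then (5) reads
$$\dot y(t)=-\theta-\theta\int_0^t\big(1-\gamma^{\lfloor(t-s)/\tau\rfloor}\big)\dot y(s)\,ds .$$
The kernel tends uniformly to $1-e^{-(t-s)}$. So $y$ tends, in $C^1$ on compact sets, to the solution of $\ddot y+\dot y+\theta y=0$ with $y(0)=1$ and $\dot y(0)=-\theta$. The first zero of its derivative is simple, and therefore
$$\mu\to\sqrt\theta\,\exp\Big(-\frac{\pi-\tan^{-1}\sqrt{4\theta-1}}{\sqrt{4\theta-1}}\Big).$$
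This expression increases with $\theta$, and equals $1$ at $\theta_*\approx3.045$. Thus $B(\gamma)\sim\theta_*(1-\gamma)^2$. The constant-delay margin of [1] is asymptotic to $2(1-\gamma)$, so time variation costs a full power of $1-\gamma$.

## IV. NON-OSCILLATORY CONVERGENCE

In this section, we determine when one vehicle cannot amplify peaks. Define
$$\phi(\gamma)=\max_{s>0}\ s(e^{-s}-\gamma).$$
The proof below uses the generalized characteristic equation, as in [19].

*Lemma 2:* We have $G=1$ if and only if $\beta\tau\le\phi(\gamma)$. Moreover, $\phi(\gamma)\le(1-\gamma)^2/e$.

*Proof:* The condition $G=1$ says that $y$ stays positive. The condition $\beta\tau\le\phi(\gamma)$ says that some $\lambda>0$ satisfies
$$\sum_k\nu_ke^{\lambda k\tau}\le T\lambda.\tag{6}$$
While $y>0$, the function $\kappa=-\dot y/y$, taken as zero for $t<0$, satisfies
$$T\kappa(t)=\sum_k\nu_k\exp\int_{t-k\tau}^t\kappa .\tag{7}$$

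If (6) holds, then $\kappa(0)=1/T<\lambda$, and (7) shows that there is no first time at which $\kappa=\lambda$. So $y(t)\ge e^{-\lambda t}$ for all $t\ge0$.

Conversely, let $y>0$. Integrating $\dot y\le-\beta y(\cdot-\tau)$ over $[t,t+\tau/2]$ gives $y(t)\ge(\beta\tau/2)\,y(t-\tau/2)$. Hence $\lambda=\liminf_{t\to\infty}\kappa(t)$ is finite, and Fatou's lemma in (7) gives (6).

Lastly, by Jensen's inequality, (6) implies $T\lambda\ge e^{\lambda\tau/(1-\gamma)}\ge e\lambda\tau/(1-\gamma)$. This is $\theta\le1/e$. $\square$

When $\beta\tau\le\phi(\gamma)$, some $\lambda>0$ gives equality in (6), and $e^{-\lambda t}$ solves the constant-delay equation. The assertion in [1, Section IV] that every solution oscillates therefore fails in this range.

## V. STRING STABILITY

In this section, we prove the main result. By Lemma 2, the range $\phi(\gamma)<\beta\tau<(1-\gamma)^2/2$ is never empty, and a single vehicle has $G>1$ there. We show that this amplification cannot accumulate.

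*Theorem 2:* Consider (2), starting from uniform flow. Suppose that $\theta_i\le\bar\theta<1/2$ and $0<T_-\le T_i\le T_+$ for all $i$. There is a constant $C=C(\bar\theta,T_-,T_+)$ such that, for every $n\ge1$ and all delay functions,
$$\|u_n\|_\infty\le C\|u_0\|_\infty,\tag{8}$$
$$\|a_n\|_p+\|v_n\|_p\le C\|a_0\|_p\qquad(1\le p\le\infty).\tag{9}$$
For identical vehicles with $\theta\ge1/2$, no constant satisfies (8), or (9) for any given $p\ne2$, even with constant delays.

Below, $c$ and $C$ denote positive constants that depend only on $\bar\theta$ and $T_\pm$.

### A. A reformulation

Put $w_k=v_k/T_k$ and $d_k=a_{k-1}-a_k$. By (4), $a_k=M_kw_k$. Writing $w(t)-w(g^j(t))$ as an integral of $\dot w$, we obtain
$$T_k\dot w_k=d_k,\qquad w_k=a_k+z_k,\qquad z_k=R_kd_k.\tag{10}$$
Here $R$ has the kernel $T^{-1}\sum_j\nu_j\mathbf 1\{g^j(t)<s\le t\}$. This is at most $\rho(t-s)$, where $\rho(s)=T^{-1}\gamma^{\lfloor s/\tau\rfloor}$ for $s\ge0$. Since $\gamma\le e^{-(1-\gamma)}$ and $\tau/(1-\gamma)=\theta T$, we have
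$$\rho=0\ \text{ on }(-\infty,0),\qquad \int\rho\le\bar\theta,\qquad \rho(s)\le 3T_-^{-1}e^{-2s/T_+}.\tag{11}$$

Call $(T,R)$ a *link* if $T\in[T_-,T_+]$ and $R$ has a measurable kernel with $|R(t,s)|\le\rho(t-s)$, for some $\rho$ satisfying (11). We study (10) for an arbitrary sequence of links. This class is invariant under time translation.

Let $P=(1+T\partial_t)^{-1}$, which is convolution with the exponential density of mean $T$, and let $Q=I-P$. Then (10) gives
$$w_k=P_k(a_{k-1}+z_k),\qquad d_k=Q_k(a_{k-1}+z_k).\tag{12}$$
On every $L^p$, we have $\|QR\|\le2\bar\theta<1$. Hence
$$a_k=\mathcal S_ka_{k-1},\qquad \mathcal S=I-\sum_{j\ge0}(QR)^jQ,\tag{13}$$
and $a_k,d_k,z_k,w_k$ have $L^p$ norm at most $C\|a_{k-1}\|_p$. The series also converges with the weight $e^{\lambda t}$ for small $|\lambda|$.

By causality, we may assume that $a_0$ is bounded and compactly supported. Then $\int a_k=\int a_0$, and $u_k(t)=\int_{-\infty}^ta_k$ satisfies $u_{k-1}-u_k=T_kw_k$.

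### B. Energy and localization

The first two relations in (10) give
$$a_{k-1}^2-a_k^2=d_k^2-2z_kd_k+T_k(w_k^2)'.\tag{14}$$
With $E_k=\|a_k\|_2^2$, it follows that
$$E_{k-1}-E_k\ge(1-2\bar\theta)\|d_k\|_2^2.\tag{15}$$

Now write $|\zeta|_\lambda=\|e^{\lambda t}\zeta\|_2$. For small $|\lambda|$, we have $|z_k|_\lambda\le\theta'|d_k|_\lambda$ with a fixed $\theta'<1/2$. Multiplying (14) by $e^{2\lambda t}$ and integrating gives
$$|a_k|_\lambda^2\le|a_{k-1}|_\lambda^2-c|d_k|_\lambda^2+2\lambda T_k|w_k|_\lambda^2 .$$
Substitute $w_k=a_{k-1}-(d_k-z_k)$, and absorb the terms containing $d_k$. This yields $|a_k|_\lambda^2\le(1+2\lambda T_k+C\lambda^2)|a_{k-1}|_\lambda^2$. With $\sigma_k=T_1+\dots+T_k$, we conclude that
$$\|e^{\lambda(t-\sigma_k)}a_k\|_2\le e^{Ck\lambda^2}\|e^{\lambda t}a_0\|_2\qquad(|\lambda|\le c).\tag{16}$$

### C. Higher integrability

For $k>j$, iterating (12) gives
$$d_k=Q_kP_{k-1}\cdots P_{j+1}a_j+(\mathcal Tz)_k,\tag{17}$$
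where
$$(\mathcal Tz)_k=Q_kz_k-\sum_{j<i<k}Q_kP_{k-1}\cdots P_{i+1}Q_iz_i .$$
We regard $\mathcal T$ as an operator on arbitrary finite sequences of functions, with the norm $(\sum_k\|z_k\|_q^q)^{1/q}$.

*Lemma 3:* There is $q\in(2,3)$, depending only on $\bar\theta$ and $T_\pm$, such that $\|\mathcal T\|_q\le1+1/(2\bar\theta)$.

*Proof:* Since $1+1/(2\bar\theta)>2$, the Riesz–Thorin theorem reduces the claim to $\|\mathcal T\|_2\le2$ and $\|\mathcal T\|_3\le C$.

For the first bound, solve (12) with $a_j=0$ and arbitrary $z$. Summing (14) gives $\sum_k\int(d_k^2-2z_kd_k)\le0$, as required.

For the second, we compare with the heat equation. Each term of $\mathcal T$ has norm at most $4$, so we may discard those with $\ell=k-i+1<10$. Since $Q=T\partial_tP$, each remaining term is convolution with $T_kT_i\pi_{ik}''$. Here $\pi_{ik}$ is the density of a sum of independent exponential variables with means $T_i,\dots,T_k$.

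Let $s_k=T_1^2+\dots+T_k^2$, and let $\Gamma_s$ be the centered Gaussian density of variance $s$. We claim that
$$h=\pi_{ik}''(\cdot+\sigma_k-\sigma_{i-1})-\Gamma''_{s_k-s_{i-1}}\quad\text{satisfies}\quad\|h\|_1\le C\ell^{-3/2}.\tag{18}$$
Indeed, $\hat h=-\xi^2D$, where $D$ is the difference of two products of $\ell$ characteristic functions. Corresponding factors have mean zero, equal variances and bounded third moments. They therefore differ by $O(|\xi|^3)$, and their derivatives are $O(|\xi|)$ and differ by $O(\xi^2)$. Each factor has modulus at most $(1+T_-^2\xi^2)^{-1/2}$. Telescoping gives
$$|D|\le C\ell|\xi|^3\Omega,\qquad |D'|\le C(\ell\xi^2+\ell^2\xi^4)\Omega,\qquad \Omega=(1+T_-^2\xi^2)^{-(\ell-2)/2}.$$
So $\|\hat h\|_2\le C\ell^{-7/4}$ and $\|\hat h'\|_2\le C\ell^{-5/4}$. The inequality $\|h\|_1^2\le C\|\hat h\|_2\|\hat h'\|_2$ proves (18).

The errors (18) are summable in $\ell$, so they define a bounded operator by Young's inequality. Translate the $i$th input by $\sigma_{i-1}$ and the $k$th output by $\sigma_k$, and absorb bounded factors. It remains to bound
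$$z\mapsto\Big(\sum_{i\le k-9}T_i^2\,\Gamma''_{s_k-s_{i-1}}*z_i\Big)_k.\tag{19}$$
Set $z(s)=z_i$ on $[s_{i-1},s_i)$. The maximal regularity theorem for the heat equation [20, Chapter IV] states that
$$z\mapsto Z(s)=\int_{-\infty}^s\Gamma''_{s-s'}*z(s')\,ds'$$
is bounded on $L^3(\mathbb R^2)$.

For $s\in[s_{k-1},s_k)$, the $i$th interval contributes $2(\Gamma_{s-s_{i-1}}-\Gamma_{(s-s_i)_+})*z_i$ to $Z(s)$, where $\Gamma_0$ is the Dirac mass. This operator has norm at most $4$. For $\ell\ge10$, it differs from the corresponding term of (19) by $O(\ell^{-2})$ in norm, because $\|\partial_s\Gamma_s''\|_1\le Cs^{-2}$. Averaging over $s$ and applying Young's inequality again bounds (19). $\square$

### D. An approximate maximum principle

Fix $q$ from Lemma 3, and set $\varepsilon=(q-2)/40$. The integral $\int f(u_k)|a_k|$ counts how often the speed $u_k$ crosses each level, with weight $f$. We show that it can hardly grow far down the platoon.

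*Lemma 4:* Let $n$ be a sufficiently large power of $2$, and let $L=n^{1/2+\varepsilon}$. Suppose that $|a_0|\le1$, that $a_0$ is supported in $[-L,L]$, and that $|u_k|\le A$ for $k\le2n$, where $A\ge1$. Let $f:\mathbb R\to[0,1]$ have Lipschitz constant at most $\Lambda=n^\varepsilon/A$. Then
$$\int f(u_k)|a_k|\le\int f(u_n)|a_n|+CAn^{-\varepsilon}\qquad(n\le k\le2n).$$

*Proof: Step 1 (energy decay).* By (16) with $\lambda=\pm n^{-1/2}$, and the Cauchy–Schwarz inequality,
$$\int_{|t-\sigma_k|>2L}\big(|a_k|+|a_{k-1}|\big)\le Cn^{-10},\qquad\text{so}\qquad\|d_k\|_1\le2L^{1/2}\|d_k\|_2+Cn^{-10},\tag{20}$$
for $1\le k\le2n$. Integration by parts gives
$$E_k=\int a_k(w_k-z_k)=-T_k^{-1}\int u_kd_k-\int a_kz_k .$$
Hence both $E_k$ and $E_{k-1}$ are at most $CA\|d_k\|_1+C\|d_k\|_2^2$. Since $\|d_k\|_2\le2E_0^{1/2}\le CL^{1/2}$, we get
$$E_{k-1}\le CAL^{1/2}\|d_k\|_2+CAn^{-10}.$$

Put $\mathcal E=A^2L/n$. If $E_{n/2}>\mathcal E$, the last term can be absorbed for all $k\le n/2$. Then (15) gives $E_{k-1}-E_k\ge cE_{k-1}^2/(A^2L)$, and so $1/E_k-1/E_{k-1}\ge c/(A^2L)$. In either case $E_{n/2}\le C\mathcal E$. By (15) and (20),
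$$E_k\le C\mathcal E\ \ (k\ge n/2),\qquad\sum_{n/2<k\le 2n}\|d_k\|_2^2\le C\mathcal E,\qquad\sum_{n<k\le2n}\|d_k\|_1\le CAL.\tag{21}$$

*Step 2 (the dissipation does not concentrate).* Choose $j\in(n/2,n]$ with $\|d_j\|_2^2\le C\mathcal E/n$. We have $Q_ka_j=(T_k/T_j)P_kd_j-Q_kR_jd_j$, so Young's inequality gives $\|Q_ka_j\|_q\le C\|d_j\|_2$. The $P_i$ are contractions that commute with $Q_k$, so the first term of (17) obeys the same bound. The second term can be absorbed, since $\|z_k\|_q\le\bar\theta\|d_k\|_q$ and $\bar\theta\|\mathcal T\|_q\le\bar\theta+\frac12<1$. Thus
$$\sum_{n<k\le2n}\|d_k\|_q^q\le Cn(\mathcal E/n)^{q/2}.\tag{22}$$

*Step 3 (one vehicle).* Let $\delta=An^{-1/2-3\varepsilon}$ and $\Phi(s)=\sqrt{s^2+\delta^2}-\delta$. Then
$$0\le\Phi''(s)\le\min\{\delta^{-1},|s|^{-1}\},\qquad|\Phi''(s)-\Phi''(s')|\le C\delta^{1-q}|s-s'|^{q-2},\tag{23}$$
$$|s\,\Phi(s+h)-(s+h)\Phi(s)|\le\delta|h|+4h^2.\tag{24}$$
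To see (24), write the expression as
$$h\,[s\Phi'(s)-\Phi(s)]+s\,[\Phi(s+h)-\Phi(s)-\Phi'(s)h].$$
The first bracket lies in $[0,\delta]$. The second is non-negative and at most $2|h|$, and it is at most $h^2/|s|$ when $|h|<|s|/2$.

Let $J_k=\int f(u_k)\Phi(a_k)$. We drop the index $k$, and mark the index $k-1$ by a minus sign. Put
$$\bar f=\int_0^1f\big((1-s)u+su^-\big)\,ds,\qquad\psi^-=\frac{f(u^-)-\bar f}{w},\qquad\psi=\frac{f(u)-\bar f}{w},$$
with $\psi=\psi^-=0$ where $w=0$. Since $u^--u=Tw$, both quotients are bounded by $T\Lambda$.

Differentiating $T\bar fw=\int_u^{u^-}f$ gives $T\bar f'=\psi^-a^--\psi a$ where $w\ne0$. As $\Phi(0)=0$, almost everywhere we have
$$\begin{aligned}f(u^-)\Phi(a^-)-f(u)\Phi(a)-T\big(\bar f\Phi(w)\big)'={}&\bar f\,\big[\Phi(a^-)-\Phi(a)-\Phi'(w)d\big]\\&+\psi^-\big[w\Phi(a^-)-a^-\Phi(w)\big]\\&-\psi\,\big[w\Phi(a)-a\Phi(w)\big].\end{aligned}\tag{25}$$
The left side integrates to $J_{k-1}-J_k$. Since $a^-=w+d-z$ and $a=w-z$, inequality (24) bounds the $L^1$ norm of the last two terms by $C\Lambda(\delta\|d\|_1+\|d\|_2^2)$.

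Put $W=\bar f\Phi''(w)\ge0$. By Taylor's formula and (23), the first term on the right of (25) is
$$\tfrac12W(d^2-2dz)+O\big(\delta^{1-q}(|d|^q+|z|^q)\big).$$
From $|z|\le\rho*|d|$, we obtain
$$2\int W|dz|\le2\bar\theta\int Wd^2+\iint\rho(s)\,|W(t)-W(t-s)|\,d(t-s)^2\,dt\,ds.\tag{26}$$
Next, (23) and the bound $|\bar f(t)-\bar f(t-s)|\le\Lambda(sE_{k-1})^{1/2}$ give
$$|W(t)-W(t-s)|\le C\delta^{1-q}|w(t)-w(t-s)|^{q-2}+\delta^{-1}\Lambda(sE_{k-1})^{1/2}.$$
Insert this in (26), and use Hölder's inequality with $\|w-w(\cdot-s)\|_q\le(s/T)\|d\|_q$. Because $2\bar\theta<1$, the terms $\int Wd^2$ combine with a favorable sign. We are left with
$$J_k-J_{k-1}\le C\delta^{1-q}\|d_k\|_q^q+C\Lambda\Big(\delta\|d_k\|_1+\|d_k\|_2^2+\delta^{-1}E_{k-1}^{1/2}\|d_k\|_2^2\Big).$$

*Step 4 (summation).* By (21) and (22), the sums of these four terms over $n<k\le2n$ are at most $CA$ times
$$n^{-(q-2)/4+15\varepsilon/2},\qquad n^{-\varepsilon},\qquad n^{-1/2+2\varepsilon},\qquad n^{-1/4+11\varepsilon/2},$$
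respectively. Each is at most $n^{-\varepsilon}$. Finally, $0\le|s|-\Phi(s)\le\min\{|s|,\delta\}$. By (20), replacing $\Phi(a_k)$ with $|a_k|$ therefore costs at most $4L\delta+Cn^{-10}\le CAn^{-\varepsilon}$. $\square$

### E. Proof of Theorem 2

*Speeds.* Let $A_n$ be the supremum of $\|u_k\|_\infty$ over $0\le k\le n$, all sequences of links, and all compactly supported inputs with $|a_0|\le1$ and $|u_0|\le1$. By (13), $1\le A_n<\infty$.

Let $n$ and $L$ be as in Lemma 4, and let $n\le k\le2n$. After a translation, it suffices to estimate $u_k(\sigma_k)$. Let $\tilde u_0$ be zero before $-L$, linear on $[-L,1-L]$, equal to $u_0$ on $[1-L,L]$, and constant after $L$. This is again an admissible input.

We have $a_0-\tilde a_0=b_-+b_+$, where $|b_\pm|\le2$. The function $b_+$ is supported in $[L,\infty)$. The function $b_-$ is supported in $(-\infty,1-L]$ and has integral zero. With $U=\mathcal S_k\cdots\mathcal S_1$, conservation of the integral and (16) with $\lambda=\mp n^{-1/2}$ give
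$$|u_k(\sigma_k)-\tilde u_k(\sigma_k)|\le\int_{-\infty}^{\sigma_k}|Ub_+|+\int_{\sigma_k}^\infty|Ub_-|\le Cn^{-10}.$$

Apply Lemma 4 to $\tilde u$, with $A=A_{2n}$ and $f(s)=\min\{1,\Lambda(|s|-A_n)_+\}$. Then $f(\tilde u_n)=0$. Since $\tilde u_k$ starts at zero,
$$\|\tilde u_k\|_\infty\le A_n+\Lambda^{-1}+\int f(\tilde u_k)|\tilde a_k|\le A_n+CA_{2n}n^{-\varepsilon}.$$
Therefore $A_{2n}\le A_n/(1-Cn^{-\varepsilon})$ for all large powers of $2$. The product of these factors converges, so $\sup_nA_n<\infty$.

It remains to remove the restriction on $a_0$ for the model (2). By (4), $u_1$ solves the equation for $w_1$ with input $M_1u_0$ in place of $a_0$. So $\|u_1\|_\infty\le C\|u_0\|_\infty$, and (4) then gives $\|a_1\|_\infty\le C\|u_0\|_\infty$. Taking vehicle $1$ as the leader proves (8).

*Accelerations.* First let $|a_0|\le1$, with support in $[0,1]$. Then $|u_k|\le C$ for all $k$. Lemma 4 with $f\equiv1$ gives $\|a_k\|_1\le\|a_n\|_1+Cn^{-\varepsilon}$ for $n\le k\le2n$. Summing over powers of $2$ gives $\sup_k\|a_k\|_1\le C$.

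For general $a_0\in L^1$, we have $a_1=P_1(a_0+z_1)-R_1d_1$. Both kernels are bounded and decay exponentially, so
$$\sum_{j\in\mathbb Z}\|a_1\|_{L^\infty[j,j+1]}\le C\|a_0\|_1 .$$
Splitting $a_1$ into these pieces gives $\|a_n\|_1\le C\|a_0\|_1$ for every sequence of links.

Now transpose (13) and reverse time. This leaves $Q$ unchanged and replaces $R(t,s)$ by $R(-s,-t)$, which again defines a link. By duality, $\|a_n\|_\infty\le C\|a_0\|_\infty$. Interpolation, together with $\|v_n\|_p\le C\|a_{n-1}\|_p$, proves (9).

*Necessity.* For identical vehicles with $\theta\ge1/2$, choose the constant delay $r\le\tau$ with $\beta r=(1-\gamma)^2/2$. Integrating (14) up to a finite time shows that each vehicle is an $L^2$ contraction. Its transfer function, for both speeds and accelerations, is
$$H(s)=\frac1{1+s(e^{sr}-\gamma)/\beta}=\exp\big(-Ts+\chi s^3+O(s^4)\big),\qquad\chi=\frac{(1+3\gamma)T^3}{24}>0 .$$
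Suppose that (8) holds, or that (9) holds for some $p\neq2$. Then the functions $H(\mathrm i\omega)^n$ are bounded in the $L^p$ multiplier norm, with $p=\infty$ in the first case. This norm is unchanged by dilations and modulations, and does not increase under bounded pointwise limits. But
$$e^{\mathrm iTn^{2/3}\omega}H(\mathrm in^{-1/3}\omega)^n\to e^{-\mathrm i\chi\omega^3},$$
which is an $L^p$ multiplier only for $p=2$ [21, Chapter 1]. This is a contradiction. $\square$

Since $v_n$ is the derivative of the $n$th headway, (9) with $p=1$ also bounds every headway deviation by $C\|a_0\|_1$. In the model (2), a maneuver of sufficiently small total speed variation therefore causes no collision, however long the platoon.

## VI. ROBUST STABILITY

In this section, we let the gains vary and keep the delays constant. One vehicle has the same worst-case peak gain as in Theorem 1, but the platoon behaves very differently.

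*Theorem 3:* Consider (3), starting from uniform flow. If $\mu_1,\dots,\mu_n<1$, then the supremum of $\|u_n\|_\infty/\|u_0\|_\infty$ over all inputs and gain functions equals $G_1\cdots G_n$. If $\mu_1\ge1$, the supremum is already infinite for $n=1$. In particular, identical vehicles satisfy (8) if and only if $\beta\tau\le\phi(\gamma)$.

*Proof:* Put $\zeta_i(t)=\big(u_i(t)-\gamma_iu_i(t-\tau_i)\big)/(1-\gamma_i)$. With the weights of vehicle $i$, we have $u_i(t-\tau_i)=\sum_k\nu_k\zeta_i(t-k\tau_i)$. So (3) becomes
$$T_i\dot\zeta_i(t)=\frac{b_i(t)}{\beta_i}\Big[u_{i-1}(t-\tau_i)-\sum_k\nu_k\zeta_i(t-k\tau_i)\Big].\tag{27}$$
Lemma 1 gives $\|u_i\|_\infty\le\|\zeta_i\|_\infty\le G_i\|u_{i-1}\|_\infty$. This proves the upper bound.

For the lower bound, consider eventually constant inputs with $|u_0|\le1$, and gains that are eventually zero. Each $\zeta_i$ is then eventually a constant $X_i$, and $u_i\to X_i$. Let $\mathcal X$ be the closure of the set of limit vectors $(X_0,\dots,X_n)$. It contains $0$, and is compact by the upper bound.

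Given such a solution, we may wait, and then either change the leader's speed or set one gain $b_i$ to $\beta_i$ for a time $s$. In the second case, (27) and Gronwall's inequality show that the new value of $X_i$ tends to $X_{i-1}+(X_i-X_{i-1})y_i(s)$ as the wait grows. The other coordinates do not change. Letting $s\to t_*$, we see that $\mathcal X$ is invariant under replacing $X_0$ by $\pm1$, and under each map
$$X_i\mapsto X_{i-1}-\mu_i(X_i-X_{i-1}).\tag{28}$$

We claim that, from any point of $\mathcal X$, the coordinate $X_i$ can be set to either of $\pm G_1\cdots G_i$ without changing later coordinates. This holds for $i=0$. Assume it for $i-1$, and let $W=G_1\cdots G_{i-1}$. Alternate $X_{i-1}$ between $W$ and $-W$, applying (28) after each change. The value of $X_i$, multiplied by the current sign, follows the recursion $Z\mapsto W+\mu_i(Z+W)$ and tends to $WG_i$. Compactness completes the induction.

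If $\mu_1\ge1$, the same recursion diverges for the first follower. The last assertion follows from Lemma 2. $\square$

Every solution of the non-linear model (1) also solves (3), with $b_i(t)$ equal to its state-dependent coefficient. The upper bound of Theorem 3 therefore applies to (1) for as long as these coefficients remain in $[0,\beta_i]$.

## VII. CONCLUDING REMARKS

We have determined how time variation changes the margins of the linearized CCFM-DAF with $0\le\gamma<1$. For identical vehicles, the thresholds for $\beta\tau$ are as follows.

| Parameters | Finite peak gain of one follower | Peak gain bounded along the platoon |
|---|---|---|
| Constant | $\sqrt{1-\gamma^2}\cos^{-1}\gamma$ (from [1]) | $(1-\gamma)^2/2$ |
| Delays varying in $[0,\tau]$ | $B(\gamma)$ | $(1-\gamma)^2/2$ |
| Gains varying in $[0,\beta]$ | $B(\gamma)$ | $\phi(\gamma)$ |

The worst-case peak gain of a single vehicle cannot distinguish the two kinds of variation. A long platoon does distinguish them. For $\phi(\gamma)<\beta\tau<(1-\gamma)^2/2$, varying gains can produce exponential growth, whereas varying delays produce only bounded amplification.

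We have not estimated the constant in Theorem 2 numerically. The extension of that theorem to the non-linear model (1) remains open.

## REFERENCES

[1] G.K. Kamath, K. Jagannathan and G. Raina, "Impact of delayed acceleration feedback on the classical car-following model," arXiv:1805.09743, 2018.

[2] D.C. Gazis, R. Herman and R.W. Rothery, "Nonlinear follow-the-leader models of traffic flow," *Operations Research*, vol. 9, pp. 545–567, 1961.

[3] R.E. Chandler, R. Herman and E.W. Montroll, "Traffic dynamics: studies in car following," *Operations Research*, vol. 6, pp. 165–184, 1958.

[4] R. Herman, E.W. Montroll, R.B. Potts and R.W. Rothery, "Traffic dynamics: analysis of stability in car following," *Operations Research*, vol. 7, pp. 86–106, 1959.

[5] J.A. Yorke, "Asymptotic stability for one dimensional differential-delay equations," *Journal of Differential Equations*, vol. 7, pp. 189–202, 1970.

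[6] T. Krisztin, "On stability properties for one-dimensional functional differential equations," *Funkcialaj Ekvacioj*, vol. 34, pp. 241–256, 1991.

[7] V.V. Malygina and K.M. Chudinov, "Stability of solutions to differential equations with several variable delays, I–III," *Russian Mathematics*, vol. 57, 2013.

[8] L. Berezansky and E. Braverman, "On stability of linear neutral differential equations with variable delays," *Czechoslovak Mathematical Journal*, vol. 69, pp. 863–891, 2019.

[9] L. Berezansky and E. Braverman, "A new stability test for linear neutral differential equations," *Applied Mathematics Letters*, vol. 81, pp. 79–85, 2018.

[10] X.H. Tang and X. Zou, "Asymptotic stability of a neutral differential equation," *Proceedings of the Edinburgh Mathematical Society*, vol. 45, pp. 333–347, 2002.

[11] V.S. Dolk, J. Ploeg and W.P.M.H. Heemels, "Event-triggered control for string-stable vehicle platooning," *IEEE Transactions on Intelligent Transportation Systems*, vol. 18, pp. 3486–3500, 2017.

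[12] A. Farnam and A. Sarlette, "About strong string stability of a vehicle chain with time-headway control," arXiv:1810.12610, 2018.

[13] D. Swaroop and J.K. Hedrick, "String stability of interconnected systems," *IEEE Transactions on Automatic Control*, vol. 41, pp. 349–357, 1996.

[14] V. Thomée, "Stability of difference schemes in the maximum-norm," *Journal of Differential Equations*, vol. 1, pp. 273–292, 1965.

[15] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *American Journal of Mathematics*, vol. 80, pp. 931–954, 1958.

[16] N.G. Meyers, "An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 17, pp. 189–206, 1963.

[17] E.B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *American Journal of Mathematics*, vol. 109, pp. 319–333, 1987.

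[18] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica*, vol. 40, pp. 1429–1434, 2004.

[19] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations with Applications*, Clarendon Press, 1991.

[20] O.A. Ladyženskaja, V.A. Solonnikov and N.N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.

[21] P. Brenner, V. Thomée and L.B. Wahlbin, *Besov Spaces and Applications to Difference Methods for Initial Value Problems*, Lecture Notes in Mathematics, vol. 434, Springer, 1975.
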